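# Directed Graph Clustering Beyond the Eigengap: Sharp Margin Bounds for Hermitian Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Hermitian Laplacians are used to cluster directed graphs (digraphs) by the net flow between clusters. Laenen bounded the error of this method for three cyclic clusters by $O(1/(\xi-1))$, where $\xi$ measures an eigengap. That bound and its later refinements require the clusters to be close to an eigenvector. This paper bounds the error instead by the volume of vertices with small *margin*, the normalised flow lost when one vertex changes cluster. For cyclic clusters we return one partition that meets both the best eigengap bound, up to a constant, and a margin bound, which can be zero. With no gap assumption, and for any number of clusters and any flow pattern, we return a short list that meets a margin bound. In particular, for fixed $k$, $r$ and $\delta$, an optimal partition is found exactly in nearly-linear time whenever all margins exceed $1-\lambda_{r+1}+\delta$. This threshold is sharp: the problem is NP-hard when the smallest margin equals $1-\lambda_{r+1}$.

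# Chapter 1. Introduction

Graph clustering divides the vertices of a graph into groups that behave alike. In a digraph these groups may be visible only through the directions of the edges between them. Cucuringu et al. [7] proposed to find them from the eigenvectors of a Hermitian Laplacian, whose eigenvalues we write as $\lambda_1\le\lambda_2\le\cdots$.

Laenen [9] analysed this method for the partition $S_1,S_2,S_3$ that maximises the cyclic flow
$$\mathrm{CF}=\mathrm{NF}(S_1,S_2)+\mathrm{NF}(S_2,S_3)+\mathrm{NF}(S_3,S_1),$$
where NF is the net flow. Let
$$\mathcal R=1-\frac{\sqrt3\,\mathrm{CF}}{\mathrm{vol}(V)},\qquad \xi=\frac{\lambda_2}{\mathcal R},\qquad \kappa=\frac{\mathcal R-\lambda_1}{\lambda_2-\lambda_1}.$$
The main theorem of that thesis [9, Theorem 3.3] bounds the error by $O(\mathrm{APT}/(\xi-1))$, where APT is the approximation ratio of $k$-means. The sharpest later analysis that we know, by Tyler and Zanetti [13], replaces $1/\xi$ by $\kappa$. We have $\kappa\le1/\xi$ whenever $\xi\ge1$.

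These guarantees share two limitations. They say nothing without a gap between $\lambda_1$ and $\lambda_2$. They also vanish only when the indicator vector of the partition is an eigenvector.

This paper addresses both. The *margin* of a vertex $u$ is the least decrease in CF caused by moving $u$ to another cluster, divided by $\sqrt3\,d_u$. Let $\tau(t)$ be the largest volume fraction of a set whose average margin is at most $t$, where vertices may be taken fractionally. For three clusters, with error measured as a fraction of the total volume, we prove the following.

1. **One partition (Theorem 3.6).** For $0<\delta\le(\lambda_2-\lambda_1)/10$, we find a partition with error at most
$$\min\Big\{6\kappa,\ \ 2\tau\big(1-\lambda_2+\delta+8(\mathcal R-\lambda_1)\big)\Big\}.$$
2. **No gap assumption (Theorem 3.3).** For any $r$ with $\lambda_{r+1}\le1$, we find a list containing a partition with error at most $2\tau(1-\lambda_{r+1}+\delta)$. For polynomially bounded weights this takes time $(r/\delta)^{O(r)}|E|\log n$. If all margins exceed $1-\lambda_{r+1}+\delta$, the best partition in the list is exactly optimal.
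3. **Sharpness (Theorem 3.7).** Unless P = NP, the threshold $1-\lambda_{r+1}$ cannot be lowered at all, and the factor 2 is optimal up to an absolute constant.

The first result extends to cycles of any length. The second extends to any number of clusters and any pattern of net flows, a generalisation raised in [9, Chapter 5].

Chapter 2 fixes notation and reviews earlier work. Chapter 3 contains the structure theorem, the algorithm, and a discussion of its limits. Chapter 4 concludes, and the appendix holds the deferred proofs.

# Chapter 2. Background

## 2.1 Graphs and Matrices

Let $G=(V,E,w)$ be a weighted digraph on $n\ge3$ vertices, without loops or isolated vertices. Antiparallel edges are allowed. We write $d_u$ for the sum of the in-degree and out-degree of $u$, and set
$$\mathrm{vol}(S)=\sum_{u\in S}d_u,\qquad \pi_u=\frac{d_u}{\mathrm{vol}(V)},\qquad \pi_{\min}=\min_u\pi_u,\qquad \mathrm{NF}(S,T)=w(S,T)-w(T,S).$$

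For a complex number $\zeta$ of modulus one, the Hermitian adjacency matrix is $A_{uv}=\zeta w(u,v)+\bar\zeta w(v,u)$. The choice in [7, 9] is $\zeta=i$. With $D=\mathrm{diag}(d_u)$, the Laplacian $I-D^{-1/2}AD^{-1/2}$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$. We work with $N=D^{-1}A$, whose eigenvalues are $\mu_j=1-\lambda_j\in[-1,1]$.

The matrix $N$ acts coordinatewise on maps $x:V\to\mathbb C^\ell$. For such maps define
$$(x,y)=\sum_u\pi_u x_u^\dagger y_u,\qquad \langle x,y\rangle=\mathrm{Re}\,(x,y),\qquad \|x\|^2=(x,x),$$
together with $\|x\|_1=\sum_u\pi_u|x_u|$ and $\|x\|_\infty=\max_u|x_u|$. Then $N$ is self-adjoint, and we let $f_1,\dots,f_n:V\to\mathbb C$ be orthonormal eigenvectors. The absolute row sums of $N$ are at most one, so for $t\ge0$,
$$|\langle x,(N-t)y\rangle|\le(1+t)\|x\|_\infty\|y\|_1. \tag{2.1}$$
Running times count arithmetic operations after the required eigenvalues and eigenvectors have been computed. As in [9], we treat these as exact.

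## 2.2 Spectral Clustering and Labels

The algorithm of [9] runs $k$-means on the points $f_1(u)$. Its analysis represents each cluster by a root of unity. More generally, we fix distinct unit vectors $p_1,\dots,p_k\in\mathbb C^\ell$, called *labels*, and put $\sigma=\min_{a\ne b}|p_a-p_b|^2\le4$.

A partition $S_1,\dots,S_k$, whose parts may be empty, is identified with the map $x$ that equals $p_j$ on $S_j$. Its value is
$$\Phi(x)=\langle x,Nx\rangle=\frac{2}{\mathrm{vol}(V)}\sum_{(u,v)\in E}w(u,v)\,\mathrm{Re}(\zeta x_u^\dagger x_v),$$
and its Rayleigh quotient for the Laplacian is $\mathcal R(x)=1-\Phi(x)$. We use two kinds of labels.

**Cyclic labels.** Let $\ell=1$, $\omega=e^{2\pi i/k}$ and $p_j=\omega^{-j}$, so that $\sigma=4\sin^2(\pi/k)$. Taking $k=3$ and $\zeta=i$ gives $\sigma=3$ and $\Phi=\sqrt3\,\mathrm{CF}/\mathrm{vol}(V)$, which is the setting of [9]. Taking $\zeta=\omega$ gives the matrices of [13, 14].

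**Pattern labels.** Let $\zeta=i$, and let $B\ne0$ be any real skew-symmetric $k\times k$ matrix, with operator norm $\|B\|$. The matrix $I-iB/\|B\|$ is positive semidefinite with unit diagonal, so it is the Gram matrix of unit vectors $p_1,\dots,p_k\in\mathbb C^k$. All their squared distances equal $\sigma=2$, and
$$\Phi(x)=\frac{2}{\|B\|\,\mathrm{vol}(V)}\sum_{a<b}B_{ab}\,\mathrm{NF}(S_a,S_b).$$
Thus every linear combination of net flows is covered.

The error between partitions $x$ and $a$ is $\mathrm{dist}(x,a)=\sum_{u:\,x_u\ne a_u}\pi_u$. It satisfies
$$\sigma\,\mathrm{dist}(x,a)\le\|x-a\|^2\le4\,\mathrm{dist}(x,a),\qquad \|x-a\|_1\le2\,\mathrm{dist}(x,a). \tag{2.2}$$

**Fractional partitions.** Let $\mathcal P$ be the set of maps $y$ with every $y_u$ in the convex hull of the labels. Each $y\in\mathcal P$ is the mean of a random partition $Y$. For a partition $x$ define
$$e_x(y)=2\langle x,x-y\rangle=\mathbb E\|x-Y\|^2 .$$
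We round $y$ in two ways. The partition $\hat y$ replaces each $y_u$ by a nearest label. The partition $\tilde y$ replaces the $y_u$ one at a time by a label that maximises $\Phi$. Since $N$ has zero diagonal, $\Phi$ is affine in each $y_u$, and so $\Phi(\tilde y)\ge\Phi(y)$.

With $z=x-y$ and $e=e_x(y)$, we have
$$\|z\|^2\le e,\qquad 1-\|y\|^2\le e,\qquad \|z\|_1\le e/\sqrt\sigma,\qquad \mathrm{dist}(x,\hat y)\le2e/\sigma. \tag{2.3}$$
The first two follow from $e=\|z\|^2+(1-\|y\|^2)$. The third follows from $\mathbb E|x_u-Y_u|^2\ge\sqrt\sigma\,\mathbb E|x_u-Y_u|\ge\sqrt\sigma|z_u|$. It implies the fourth, because $\hat y_u\ne x_u$ forces $|z_u|\ge\sqrt\sigma/2$.

## 2.3 Related Work

**Guarantees for digraph clustering.** Cucuringu et al. [7] analyse Hermitian clustering in a block model. Laenen [9] adapts the deterministic analysis of Peng, Sun and Zanetti [11] to three cyclic clusters. That bound is stated per cluster, but its proof uses two normalisations of the indicator vector that are proportional only for equal volumes. We therefore compare total errors.

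Summed over the clusters, the constant in that proof gives error $16\,\mathrm{APT}/(\xi-1)$. For $\zeta=i$ the spectrum of $N$ is symmetric about zero, so $\lambda_2\le1$. Also $\mathcal R\ge1-\sqrt3/2$. Hence $\xi<7.5$ for every digraph, and this explicit bound always exceeds one.

Laenen and Sun [10] obtain relative error $48k^3(1+\mathrm{APT})/(\gamma_k-1)$ for $k$ clusters along a path, where $\gamma_k$ is another gap parameter. Their objective is normalised by cluster volumes, and we do not study it. Tyler and Zanetti [13] show for cyclic labels that the squared distance from $f_1$ to the span of the indicator is at most $\kappa$. The usual $k$-means argument turns this into error $O(\kappa/\sigma)$. Vadhan and Zhang [14] prove Cheeger-type inequalities for these matrices, which concern the quality of the components found and not their distance to a given partition.

**Origins of our techniques.** Searching a net in the top eigenspace is the subspace enumeration of Kolla and Tulsiani (see [8]) and of Arora, Barak and Steurer [2]. Vavasis [15] and Anderson et al. [1] combine such a search with convex programming to approximate objective values. Buhai et al. [6] use low threshold rank to recover colourings approximately.

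Margins are the analogue of the local stability of Bilu and Linial [5]. Bilu et al. [4] solve sufficiently locally stable Max-Cut instances on expanders, and list the locally stable cuts of dense instances. Those results require every vertex to be stable.

The new ingredients here are the error bound by $\tau$ at the exact spectral threshold, and a packing theorem that lets the search be repeated at every scale without the list growing.

# Chapter 3. Algorithms

Section 3.1 presents the structure theorem, and Section 3.2 the algorithm. Section 3.3 selects a single partition, and Section 3.4 discusses sharpness.

Throughout, fix $1\le r<n$ and $0<\delta\le1/10$, and put
$$\mu=\max\{\mu_{r+1},0\},\qquad \nu=2r\ell,\qquad q(v,v')=\langle v,(N-\mu)v'\rangle,\qquad Q(v)=q(v,v).$$
For $v=(v^1,\dots,v^\ell)$, let $Tv\in\mathbb C^{r\ell}\cong\mathbb R^\nu$ have entries $\sqrt{(\mu_j-\mu)_+}\,(f_j,v^c)$ for $j\le r$ and $c\le\ell$. Expanding $v$ in eigenvectors gives
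$$|Tv|\le\|v\|,\qquad 0\le|Tv|^2-Q(v)\le2\|v\|^2. \tag{3.1}$$

## 3.1 Structure Theorem

Informally, our structure theorem says that only boundedly many well-separated partitions can have most of their margins above $\mu+\delta$. The bound does not depend on $n$, and the partitions need not be close to any eigenvector.

Let $x^{u\to p}$ be the partition $x$ with $u$ moved to a label $p\ne x_u$. Since $N$ has zero diagonal,
$$m_u(p):=\frac{\Phi(x)-\Phi(x^{u\to p})}{\pi_u|x_u-p|^2}=\frac{2\,\mathrm{Re}\big((x_u-p)^\dagger(Nx)_u\big)}{|x_u-p|^2}.$$
The *margin* of $u$ is $m_u=\min_{p\ne x_u}m_u(p)$. In the setting of [9] this is the margin of Chapter 1. We also define the nondecreasing function
$$\tau_x(t)=\frac1\sigma\max\big\{e_x(y):\ y\in\mathcal P,\ \ 2\langle Nx,x-y\rangle\le t\,e_x(y)\big\}. \tag{3.2}$$

**Lemma 3.1.** *Let $x$ be a partition.*

1. *If all margins exceed $t$, then $\tau_x(t)=0$. In general, $\sum_{u:\,m_u\le t}\pi_u\le\tau_x(t)$.*
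2. *For pattern labels, and for cyclic labels with $k=3$,*
$$\tau_x(t)=\max\Big\{\sum_u\pi_u\theta_u:\ \theta\in[0,1]^V,\ \sum_u\pi_u\theta_u(m_u-t)\le0\Big\}.$$
3. *If $t<\mu_1$, then $\sigma\tau_x(t)\le8(\mu_1-\Phi(x))/(\mu_1-t)^2$.*

*Proof.* If $Y$ is a random partition with mean $y$, then
$$2\langle Nx,x-y\rangle-t\,e_x(y)=\sum_u\pi_u\sum_{p\ne x_u}\mathbb P[Y_u=p]\,(m_u(p)-t)\,|x_u-p|^2. \tag{3.3}$$
If all margins exceed $t$, only $y=x$ is feasible in (3.2). Moving every vertex with $m_u\le t$ to its minimising label is always feasible. This proves part 1.

In part 2 the labels are equidistant. With $\theta_u=\mathbb P[Y_u\ne x_u]$ we get $e_x(y)=\sigma\sum_u\pi_u\theta_u$. For given $\theta$, the least value of (3.3) is $\sigma\sum_u\pi_u\theta_u(m_u-t)$.

For part 3, let $y$ be feasible, $z=x-y$ and $e=e_x(y)$. The operator $L=\mu_1-N$ satisfies $0\preceq L\preceq2$. By Cauchy–Schwarz and (2.3),
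$$(\mu_1-t)e\le2\langle Lx,z\rangle\le2\sqrt{\mu_1-\Phi(x)}\,\sqrt{2e}.\qquad\square$$

The algorithm needs a substitute for $\tau$ that is easy to compute and stable under small changes. With $t=\mu+\delta$, define the *defect* of a partition $a$ by
$$\mathrm{def}(a)=\max_{b}\ 2\langle(t-N)a,\,a-b\rangle,$$
where $b$ ranges over all partitions. The maximum can be computed vertex by vertex.

**Theorem 3.2 (Structure Theorem).** *Let $M=\lfloor(16\nu/(\delta\sigma))^2\rfloor+1$.*

1. *All partitions $x$ and $a$ satisfy $\mathrm{def}(a)\le12\,\tau_x(\mu+\delta)+36\,\mathrm{dist}(x,a)$.*
2. *A set of partitions with defects at most $\Delta$ and pairwise distances at least $2\Delta/(\delta\sigma)$ has at most $M^\nu$ members.*

*Proof.* By (3.3), only vertices with $m_u<t$ contribute to $\mathrm{def}(x)$. Each contributes at most $4(1+t)\pi_u\le12\pi_u$. Lemma 3.1 then gives $\mathrm{def}(x)\le12\tau_x(t)$. For any partition $b$,
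$$\langle(t-N)a,a-b\rangle-\langle(t-N)x,x-b\rangle=\langle(t-N)(a-x),a-b\rangle+\langle(t-N)x,a-x\rangle.$$
By (2.1) and (2.2), this is at most $9\|a-x\|_1\le18\,\mathrm{dist}(x,a)$. Part 1 follows.

For part 2, let $a\ne b$ be members of the set. Test the defect of $a$ with $b$, test that of $b$ with $a$, and add. This gives $\langle(t-N)(a-b),a-b\rangle\le\Delta$, and hence
$$Q(a-b)\ge\delta\|a-b\|^2-\Delta\ge\tfrac12\delta\sigma\,\mathrm{dist}(a,b). \tag{3.4}$$

Suppose that the set, which we call $X_0$, has more than $M^\nu$ members. We construct sets $X_0\supseteq X_1\supseteq\dots\supseteq X_\nu$ with $|X_j|>M^{\nu-j}$, and vectors $z_0,\dots,z_\nu$.

Given $X_j$, let $z_j$ be the difference of two distinct members, and let $s_j>0$ be their distance. By (2.1), every partition $a$ has $|q(a,z_j)|\le4s_j$. Cut $[-4s_j,4s_j]$ into $M$ equal intervals. Let $X_{j+1}$ consist of those $a\in X_j$ for which $q(a,z_j)$ lies in the most popular interval.

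For $j<j'$, the vector $z_{j'}$ is a difference of two members of $X_{j+1}$, so $|q(z_j,z_{j'})|\le8s_j/M$. Inequality (2.1) also gives $|q(z_j,z_{j'})|\le8s_{j'}$. The geometric mean of these bounds is
$$|q(z_j,z_{j'})|\le8\sqrt{s_js_{j'}/M}.$$
Consider the symmetric matrix with entries $q(z_j,z_{j'})/\sqrt{s_js_{j'}}$. By (3.4), its diagonal entries are at least $\delta\sigma/2$. Its absolute off-diagonal row sums are at most $8\nu/\sqrt M<\delta\sigma/2$. It is therefore positive definite.

However, $T$ maps into $\mathbb R^\nu$, so some nontrivial real combination $v$ of $z_0,\dots,z_\nu$ has $Tv=0$. Then $Q(v)\le0$ by (3.1), a contradiction. $\square$

## 3.2 Analysis of the Clustering Algorithm

The next theorem holds for every digraph and every target partition.

**Theorem 3.3.** *Take cyclic or pattern labels. For some $K=(\nu/(\delta\sigma))^{O(\nu)}$, a deterministic algorithm running in time $K|E|\log(1/\pi_{\min})$ returns a list of at most $K\log(1/\pi_{\min})$ partitions with the following property. For every partition $x$, with $\tau=\tau_x(\mu+\delta)$:*

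1. *some listed partition $a$ has $\mathrm{dist}(x,a)\le2\tau$;*
2. *some listed partition $a'$ has $\Phi(a')\ge\Phi(x)-(\mu+\delta)\sigma\tau$.*

*In particular, if some maximiser of $\Phi$ has all its margins above $\mu+\delta$, then the listed partition of largest value maximises $\Phi$.*

For cyclic labels $K=(rk/\delta)^{O(r)}$, which is polynomial in $k$ and $1/\delta$ for fixed $r$. For pattern labels $K=(rk/\delta)^{O(rk)}$.

**Algorithm Description.** Let $\varepsilon=\delta\sigma/400$. For $b\in\mathbb R^\nu$ put
$$Q_b(y)=Q(y)-|Ty-b|^2 .$$
By (3.1), $Q_b$ is concave and its gradient is 4-Lipschitz. Gradients and projections refer to $\langle\cdot,\cdot\rangle$.

The subroutine $\mathrm{Refine}(a,s)$ takes a partition $a$ and a scale $s$. It sets $\eta=\delta^2\sigma\varepsilon s/18$ and considers every
$$b\in Ta+\sqrt{\eta/\nu}\;\mathbb Z^\nu\quad\text{with}\quad|b-Ta|\le3\sqrt s .$$
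For each such $b$ it starts from $y=a$, performs $\lceil8s/\eta\rceil$ steps
$$y\leftarrow\mathrm{Proj}_{\mathcal P}\big(y+\tfrac14\nabla Q_b(y)\big),$$
and outputs the final $y$.

The main algorithm starts with $\mathcal C=\emptyset$ and a set $L_0$ holding one arbitrary partition. Let $J=\lceil\log_2(1/\pi_{\min})\rceil$ and $s_j=2^{-j}$. For $j=0,\dots,J$ it does the following.

1. Run $\mathrm{Refine}(a,s_j)$ for all $a\in L_j$. For every output $y$, add $y$ and $\hat y$ to $\mathcal C$.
2. Among these $\hat y$, keep those of defect at most $42\varepsilon s_j$. Greedily choose a maximal subset $L_{j+1}$ of them with pairwise distances at least $s_j/4$.

It returns the list $\{\hat y,\tilde y:\ y\in\mathcal C\}$.

**Algorithm Analysis.** We first show that one refinement either reaches the target error or shrinks the distance to $x$.

**Lemma 3.4.** *If $\mathrm{dist}(x,a)\le s$, then some output $y$ of $\mathrm{Refine}(a,s)$ satisfies*
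$$Q(y)\ge Q(x)-2\eta\qquad\text{and}\qquad e_x(y)\le\sigma\max\{\tau,\ \varepsilon s/2\}.$$

*Proof.* By (3.1) and (2.2), $|Tx-Ta|\le2\sqrt s$. So some $b$ considered by the subroutine has $|Tx-b|^2\le\eta$. Fix this $b$.

We recall the standard analysis of projected gradient steps [3]. The successor $y^+$ of $y$ maximises
$$h(v)=Q_b(y)+\langle\nabla Q_b(y),v-y\rangle-2\|v-y\|^2$$
over $\mathcal P$. Use in turn the smoothness of $Q_b$, the strong concavity of $h$, and the concavity of $Q_b$. For every $v\in\mathcal P$ they give
$$Q_b(y^+)\ge h(y^+)\ge h(v)+2\|v-y^+\|^2\ge Q_b(v)-2\|v-y\|^2+2\|v-y^+\|^2 .$$
Taking $v=y$ shows that $Q_b$ never decreases. Now take $v=x$, sum over the steps, and use $2\|x-a\|^2\le8s$. The output then satisfies $Q_b(y)\ge Q_b(x)-\eta$. Hence $Q(y)\ge Q_b(y)\ge Q(x)-2\eta$.

Let $z=x-y$ and $e=e_x(y)$. By concavity,
$$\eta\ge Q_b(x)-Q_b(y)\ge\langle\nabla Q_b(x),z\rangle=2q(x,z)-2(Tx-b)\cdot Tz .$$
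Since $|Tz|\le\sqrt e$ and $2q(x,z)=2\langle Nx,z\rangle-\mu e$, we obtain
$$2\langle Nx,z\rangle\le\mu e+\eta+2\sqrt{\eta e}.$$
If $e>\sigma\varepsilon s/2$, then $\eta<\delta^2e/9$, and the right side is at most $(\mu+\delta)e$. In that case $y$ is feasible in (3.2), so $e\le\sigma\tau$. $\square$

**Lemma 3.5.** *For every partition $x$ there is $y\in\mathcal C$ with $e_x(y)\le\sigma\tau$ and $Q(y)\ge Q(x)-\frac29\delta^2\sigma\tau$.*

*Proof.* Suppose that $L_j$ has a member within distance $s_j$ of $x$. This holds for $j=0$. Let $y\in\mathcal C$ be given by Lemma 3.4. If $\tau\ge\varepsilon s_j/2$, then $e_x(y)\le\sigma\tau$ and $2\eta\le\frac29\delta^2\sigma\tau$, so we are done.

Otherwise, (2.3) gives $\mathrm{dist}(x,\hat y)\le\varepsilon s_j$. Part 1 of Theorem 3.2 gives $\mathrm{def}(\hat y)\le6\varepsilon s_j+36\varepsilon s_j$, so $\hat y$ is kept in step 2. By maximality, $L_{j+1}$ has a member within distance $s_j/4+\varepsilon s_j\le s_{j+1}$ of $x$, and we repeat the argument.

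If this second case still holds at $j=J$, then $\mathrm{dist}(x,\hat y)\le\varepsilon s_J<\pi_{\min}$. So $x=\hat y\in\mathcal C$, and $x$ itself has both properties. $\square$

*Proof of Theorem 3.3.* Take $y$ from Lemma 3.5. By (2.3), $\mathrm{dist}(x,\hat y)\le2\tau$, and
$$\Phi(\tilde y)\ge Q(y)+\mu\|y\|^2\ge Q(x)-\delta\sigma\tau+\mu(1-\sigma\tau)=\Phi(x)-(\mu+\delta)\sigma\tau .$$

It remains to bound the work. Since $2\cdot42\varepsilon s_j/(\delta\sigma)<s_j/4$, part 2 of Theorem 3.2 gives $|L_j|\le M^\nu$ for every $j$. The ratio $s/\eta=7200/(\delta^3\sigma^2)$ does not depend on $s$, and each call of Refine uses at most $(6\sqrt{\nu s/\eta}+1)^\nu$ points $b$.

Projection onto $\mathcal P$ is done vertex by vertex, onto a regular polygon or a regular simplex. So each gradient step, rounding, defect and distance costs $|E|\,\mathrm{poly}(r,k)$ operations. Each of the $J+1$ levels therefore produces at most $(\nu/(\delta\sigma))^{O(\nu)}$ points and costs $(\nu/(\delta\sigma))^{O(\nu)}|E|$ operations. $\square$

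## 3.3 Selecting a Single Partition

When there is an eigengap, one output meets both the eigengap bound and a margin bound. For $k=3$ and $\zeta=i$, the next theorem is the first result of Chapter 1, because $(1+\sqrt3)^2<8$.

**Theorem 3.6.** *Take cyclic labels, and suppose that $\lambda_1<\lambda_2\le1$. Run the algorithm with $r=1$ and $\delta\le(\lambda_2-\lambda_1)/10$, and let $y$ maximise $Q$ over $\mathcal C$. Let $x$ be any partition, and put $\kappa=(\mathcal R(x)-\lambda_1)/(\lambda_2-\lambda_1)$. After a cyclic renaming of the clusters of $x$,*
$$\mathrm{dist}(x,\hat y)\le\min\left\{\frac{18\kappa}{\sigma},\ \ 2\,\tau_x\Big(1-\lambda_2+\delta+\big(1+\tfrac3{\sqrt\sigma}\big)^2(\mathcal R(x)-\lambda_1)\Big)\right\}.$$

*Proof.* Here $\mu=\mu_2$. Let $g=\mu_1-\mu_2$ and $\tau=\tau_x(\mu+\delta)$. Then $\mu_1-\Phi(x)=g\kappa$ and $Q(x)=g(1-\kappa)$.

Part 3 of Lemma 3.1 gives $\sigma\tau\le8g\kappa/(0.9g)^2\le10\kappa/g$. By Lemma 3.5 and the choice of $y$,
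$$Q(x)-Q(y)\le\tfrac29\delta^2\sigma\tau\le g\kappa/45. \tag{3.5}$$
Every $v$ satisfies $Q(v)\le g|(f_1,v)|^2$. Therefore
$$1-|(f_1,x)|^2\le\kappa,\qquad 1-|(f_1,y)|^2\le1.03\,\kappa. \tag{3.6}$$

*The first bound.* Let $Y$ be a random partition with mean $y$, and draw a vertex $u$ independently according to $\pi$. The random variables $x_u$, $f_1(u)$ and $Y_u$ are unit vectors in $L^2$. On unit vectors, $\sqrt{1-|(v,v')|^2}$ obeys the triangle inequality, since it equals $\|vv^\dagger-v'v'^\dagger\|_F/\sqrt2$. So (3.6) gives
$$1-|(x,y)|^2\le(1+\sqrt{1.03})^2\kappa\le4.5\,\kappa .$$
The variable $Z=\bar x_uY_u$ is a $k$-th root of unity with mean $(x,y)$. For an independent copy $Z'$,
$$\mathbb E|Z-Z'|^2=2\big(1-|(x,y)|^2\big)\le9\kappa .$$
Hence some $k$-th root of unity $\beta$ has $e_{\beta x}(y)=\mathbb E|Z-\beta|^2\le9\kappa$. Replace $x$ by $\beta x$, which changes none of $Q(x)$, $\kappa$ and $\tau_x$. Now $e:=e_x(y)\le9\kappa$, and (2.3) gives the first bound.

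*The second bound.* If $e\le\sigma\tau$, the bound follows from (2.3) and the monotonicity of $\tau_x$. Otherwise (3.5) gives $Q(x)-Q(y)\le\delta e$. With $z=x-y$, this means
$$2q(x,z)=Q(x)-Q(y)+Q(z)\le\delta e+g|(f_1,z)|^2 .$$
By (3.6), the component of $f_1$ orthogonal to $x$ has norm at most $\sqrt\kappa$. Using (2.3) and $e\le9\kappa$,
$$|(f_1,z)|\le\|z\|_1+\sqrt\kappa\,\|z\|\le\frac e{\sqrt\sigma}+\sqrt{\kappa e}\le\Big(1+\frac3{\sqrt\sigma}\Big)\sqrt{\kappa e}.$$
Thus $2\langle Nx,z\rangle\le te$ for $t=\mu_2+\delta+(1+3/\sqrt\sigma)^2g\kappa$. By (3.2), $e\le\sigma\tau_x(t)$, and (2.3) completes the proof. $\square$

## 3.4 Further Discussion

In this section $k=3$, $\zeta=i$ and the labels are cyclic. The proofs are in Appendix A.

**The threshold is sharp.** This holds even for digraphs that have a gap in the sense of [9].

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property for every fixed $r\ge1$. Unless P = NP, no polynomial-time algorithm always returns a list containing a partition within distance $c\,\tau_x(\mu_{r+1})$ of an optimal partition $x$. This holds even for digraphs with $\xi>2$ in which every optimal $x$ satisfies*
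$$\min_um_u=\mu_{r+1}\qquad\text{and}\qquad\tau_x(\mu_{r+1}+1/10)\le2\,\tau_x(\mu_{r+1}).$$

On these digraphs $\tau_x(t)=0$ for every $t<\mu_{r+1}$. So no bound of the form $C\tau_x(t)$ with $t<\mu_{r+1}$ is achievable, whatever $C$ is. Moreover, the factor 2 in Theorem 3.3 cannot be replaced by $c/2$.

The list must also be exponential in $r$. A disjoint union of $r$ directed triangles has $\mu_{r+1}=0$, and it has $3^r$ optimal partitions, all of whose margins equal $\sqrt3/2$.

**Rounding the eigenvector is not enough.** No sharper analysis of the algorithm of [9] could give Theorem 3.3.

**Proposition 3.8.** *There is a digraph whose optimal partition is unique up to cyclic renaming and has all margins above $\mu_2+0.03$, but on which every rule that assigns clusters as a function of $f_1(u)$ has error at least $2/39$.*

Theorem 3.3, with $r=1$, recovers this partition exactly.

**Block models.** Laenen [9, Chapter 5] asks how structural guarantees compare with guarantees for block models. Consider the random tournament of [9, Section 3.4], with three clusters of size $n/3$. Edges are oriented independently: uniformly inside clusters, and along the cycle with probability $(1+\gamma)/2$ between clusters.

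**Proposition 3.9.** *If $n\gamma^2\to\infty$, then with probability $1-o(1)$ the output of Theorem 3.6, with $\delta=n^{-1/2}$, is within distance $\exp(-(1-o(1))n\gamma^2/4)$ of the planted partition, up to cyclic renaming.*

Exponential rates are familiar from probabilistic analyses of block models. Here one follows from a deterministic theorem, and it holds even as $\gamma\to0$, when $\xi\to1$.

# Chapter 4. Concluding Remarks

We have bounded the error of Hermitian digraph clustering by the volume of vertices whose average margin is at most $1-\lambda_{r+1}+\delta$. In its list form the bound needs no eigengap and covers every pattern of net flows. Unless P = NP, its threshold is optimal.

Two questions remain open. The first is whether the term in $\mathcal R-\lambda_1$ can be removed from Theorem 3.6 when $\kappa$ is small. The second is whether arbitrary patterns can be handled in time polynomial in $k$, as cycles are.

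# Appendix A. Omitted Proofs of Chapter 3

## A.1 Lifting a Symmetric Matrix

Let $W$ be a real symmetric matrix indexed by a set $X$. Let $\Lambda$ be a positive diagonal matrix with $\Lambda_{uu}\ge\sum_v|W_{uv}|$. Their *lift* is a digraph on $X\times\mathbb Z_3$, built as follows.

For each ordered pair $(u,v)$, including $u=v$, and each $j$, join $(u,j)$ and $(v,j+1)$ by an edge of weight $|W_{uv}|$. It points towards $(v,j+1)$ if $W_{uv}>0$, and the other way if $W_{uv}<0$. If necessary, raise the degree of $(u,j)$ to $2\Lambda_{uu}$ by adding antiparallel pairs of equal weight among the three copies of $u$. These pairs do not affect $A$.

For $y(u,j)=\phi(u)\omega^{-cj}$ with $c\in\{0,1,2\}$, we have $(Ay)(u,j)=i\sum_vW_{uv}\big(y(v,j+1)-y(v,j-1)\big)$. Hence
$$(Ny)(u,j)=\sin(2\pi c/3)\,(\Lambda^{-1}W\phi)(u)\,\omega^{-cj}. \tag{A.1}$$
So the spectrum of $N$ consists of $|X|$ zeros and $\pm\frac{\sqrt3}2$ times the spectrum of $\Lambda^{-1}W$.

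We also use the following consequence of the definition of margins: if $(Nx)_u=\alpha x_u$ with $\alpha$ real, then $m_u=\alpha$.

## A.2 Proof of Theorem 3.7

Petrank [12] proved that, for some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic. Let $H=(U,F)$ be an instance with no isolated vertices and $|U|\ge r$.

**Construction.** Put $X=U\cup F$, and form the triple $\{a,b,ab\}$ for each edge $ab\in F$. Let $C$ be the incidence matrix with one row for each triple, and let $h_v$ be the number of triples containing $v$. Set
$$W=3\,\mathrm{diag}(h)-C^{\mathsf T}C,\qquad \Lambda=4\,\mathrm{diag}(h).$$
The absolute row sums of $W$ are exactly $4h_v$, so the lift needs no antiparallel edges. Its volume is $72|F|$. Let $G$ be the disjoint union of the lift and a directed triangle with edge weights $108|F|$. The lift carries one tenth of the volume of $G$.

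**Spectrum.** We have $0\preceq C^{\mathsf T}C\preceq3\,\mathrm{diag}(h)$, so the eigenvalues of $\Lambda^{-1}W$ lie in $[0,3/4]$. The eigenspace of $3/4$ is $\ker C$, which has dimension $|U|$. By (A.1), the top eigenvalue of the lift is $3\sqrt3/8$, and its eigenvectors are $\phi(v)\omega^{-j}$ with $C\phi=0$. The triangle has eigenvalues $0$ and $\pm\sqrt3/2$. Therefore
$$\mu_1=\sqrt3/2,\qquad \mu_2=\dots=\mu_{r+1}=3\sqrt3/8 .$$

**Optimal partitions.** Suppose that $H$ is 3-colourable. Three cube roots of unity sum to zero exactly when they are distinct. So a proper colouring extends to some $\phi\in\ker C$ whose values are cube roots of unity. Hence some partition attains the top eigenvalue on both components.

Every optimal partition $x$ must then be a top eigenvector on both components. Its margins are $3\sqrt3/8$ on the lift and $\sqrt3/2$ on the triangle, and each map $v\mapsto x(v,j)$ properly colours $H$. Part 2 of Lemma 3.1 gives
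$$\tau_x(\mu_{r+1})=\frac1{10},\qquad \tau_x\Big(\mu_{r+1}+\frac1{10}\Big)=\frac1{10}\cdot\frac{\sqrt3/8}{\sqrt3/8-1/10}<\frac2{10}.$$
Also $\xi=(1-3\sqrt3/8)/(1-39\sqrt3/80)>2$.

**Decoding.** Let $c=\varepsilon_0/4$, and suppose that $\mathrm{dist}(x,a)\le c/10$. On some layer $X\times\{j\}$, the partition $a$ differs from $x$ on at most a $c$ fraction of the volume. Since $\sum_vh_v=3|F|$, at most $3c|F|$ triples contain such a vertex. So $v\mapsto a(v,j)$ leaves fewer than $\varepsilon_0|F|$ edges monochromatic. Testing the three layers of every listed partition therefore decides Petrank's problem. $\square$

## A.3 Proof of Proposition 3.8

Take the lift of
$$W=\begin{pmatrix}4&4&2\\4&4&-1\\2&-1&0\end{pmatrix},\qquad\Lambda=\mathrm{diag}(24,12,3).$$
The matrix $\Lambda^{-1}W$ acts by
$$(1,2,0)\mapsto\tfrac12(1,2,0),\qquad(1,-1,0)\mapsto(0,0,1),\qquad(0,0,1)\mapsto\tfrac1{12}(1,-1,0).$$
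Its eigenvalues are $1/2$ and $\pm1/\sqrt{12}$. By (A.1), $\mu_1=\sqrt3/4$ and $\mu_2=1/4$, and $f_1$ vanishes at the three vertices $(3,j)$.

Let $x(u,j)=\omega^{-j}$. By (A.1), $Nx=\mathrm{diag}(m)\,x$, where the margins for $u=1,2,3$ are $\frac{\sqrt3}2$ times $\frac5{12}$, $\frac7{12}$ and $\frac13$. All of them are at least $\sqrt3/6>\mu_2+0.03$.

We certify optimality in the manner of [5]. The operator $P=\mathrm{diag}(m)-N$ satisfies $Px=0$. Since $P\succeq\sqrt3/6-N$, it has at most one nonpositive eigenvalue. So $P\succeq0$, with kernel $\mathbb Cx$. Every partition $a$ has $\Phi(x)-\Phi(a)=\langle a,Pa\rangle$, so $x$ is the unique optimum up to cyclic renaming.

The vertices $(3,j)$ lie in three different clusters of $x$, and each carries $1/39$ of the volume. A rule depending only on $f_1(u)$ puts them in one cluster, so it misclassifies at least two of them. $\square$

## A.4 Proof of Proposition 3.9

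Let $x$ be the planted partition. All degrees equal $n-1$. The nonzero eigenvalues of $\mathbb EN$ are $\pm\gamma n/(\sqrt3(n-1))$, both simple, and $x$ is its top eigenvector.

An $n\times n$ matrix with independent, centred, uniformly bounded entries has norm $O(\sqrt n)$ with probability $1-o(1)$ [16, Theorem 4.4.5]. Applying this to the upper triangle gives $\|N-\mathbb EN\|\le C/\sqrt n$ for a constant $C$. On this event,
$$\mu_2\le C/\sqrt n,\qquad \mathcal R(x)-\lambda_1\le2C/\sqrt n,$$
and $\lambda_2-\lambda_1\ge10\delta$ for large $n$. Theorem 3.6 then bounds the error by $2\tau_x(t)$, where $t=(17C+1)/\sqrt n=o(\gamma)$.

Every feasible $\theta$ in part 2 of Lemma 3.1 has $t\sum_u\pi_u\theta_u\le\sum_u\pi_u\theta_u(2t-m_u)$. Hence
$$\tau_x(t)\le\frac1t\sum_u\pi_u(2t-m_u)_+ .$$

For either possible move of $u$, the loss in CF is $\sqrt3(n-1)\,m_u(p)$. It is a sum of independent signs, of which $n/3$ have coefficient 2 and fewer than $2n/3$ have coefficient 1. Its mean is $\gamma n$. By Hoeffding's inequality, for $s\ge0$ it is at most $\gamma n-s$ with probability at most $e^{-s^2/(4n)}$.

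Put $s_0=\gamma n-2\sqrt3(n-1)t=(1-o(1))\gamma n$. Summing over the two moves,
$$\mathbb E\,\tau_x(t)\le\frac{2}{\sqrt3(n-1)t}\int_{s_0}^\infty e^{-s^2/(4n)}\,ds=O\big(e^{-s_0^2/(4n)}\big).$$
Since $n\gamma^2\to\infty$, Markov's inequality completes the proof. $\square$
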